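# Approximate Consistency of Kernel Selection via a Row-Sum Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*— Approximate kernel selection evaluates a selection criterion on an inexpensive substitute for the kernel matrix. Ding *et al.* proved that, for the multilevel circulant matrix (MCM) approximation, the resulting error tends to zero. This article gives a short, self-contained proof of that theorem. A row-sum bound shows that the MCM is negligible beside the regularization term, so the accurate and approximate criteria lie in one interval whose length tends to zero. The proof does not compare the two matrices or their inverses, and it needs only two of the four assumptions listed with the theorem. Separate elementary arguments recover the accompanying exponential rate with a smaller prefactor, extend consistency to bounded labels, and give the corresponding Nyström results.**

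***Index Terms*— Approximate consistency, kernel selection, multilevel circulant matrix, Nyström approximation.**

## I. Introduction

THE quality of a kernel method depends on its kernel, which is usually chosen by minimizing a criterion over a list of candidates. On $l$ samples, standard criteria require the inverse of a dense $l\times l$ matrix for every candidate. A structured substitute for the kernel matrix reduces this cost, but it also changes the value of the criterion.

Ding *et al.* [1] call an approximation *strongly approximately consistent* when this change vanishes as the sample grows. Their main theorem [1, Th. 1] establishes the property for the MCM approximation under the regularized empirical error. They also treat the in-sample prediction error and two Nyström approximations.

We prove the main theorem from one observation. The regularization term is $\mu l\mathbf I$, whereas the absolute row sums of the MCM are $o(l)$. Both criteria therefore lie between $0$ and $2\|\boldsymbol y\|^2/l$, and the assumption on the labels keeps $\|\boldsymbol y\|$ bounded.

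Sections II and III review earlier work and its relation to this article. Section IV recalls the criteria. Section V proves the main theorem and states the companion results, and Section VI concludes. Two companion proofs appear in the Supplement Material at the end. The main theorem depends on neither.

## II. Related Work

The MCM construction is due to Song and Xu [2], who analyzed how well the inverse of a kernel matrix is approximated by its circulant counterpart. Ding and Liao applied it to model selection [3] and introduced approximate consistency [4], a notion refined in [1]. The construction has since been used for kernel logistic regression [5].

For column sampling, the analysis in [1] rests on the relative-error bounds of Gittens and Mahoney [6] and of Wang and Zhang [7]. The latter combine near-optimal column selection [8] with adaptive sampling [9]. A sampling scheme designed for strong approximate consistency is given in [10].

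## III. Relations to Previous Works

The closest works are [1] and [4], and Theorems 1–5 below are numbered as in [1]. As described in [1], the MCM analysis takes the invertibility of the regularized MCM from [2], bounds the discrepancy between the criteria, and then passes to the limit. Our comparison relies on that description, as we have not consulted the online supplement of [1]. Here a single estimate gives both invertibility and convergence, and no result of [1]–[4] is used. We know of no earlier proof along these lines.

Theorem 1 of [1] names assumptions "H1–H2" but lists H1–H4. We prove it from H1 and H2, which covers both readings. For the exponential rate we use all four, and Remark 2 shows that H4 cannot be dropped there.

The individual tools are classical. The first step of the main proof is Barbălat's lemma [11]. The inverse-difference identity (5) was applied to kernel approximation by Cortes *et al.* [12]. The exponential weights in the proof of Theorem 2 are an elementary form of the Combes–Thomas argument [13]. The proof of Theorem 5 reproduces the sampling argument of [9] and [14], and we claim no new idea for it.

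## IV. Kernel Selection Criteria

Let $(\boldsymbol x_i,y_i)$ be $l$ labeled points with $|y_i|\le M$. Let $\kappa$ be a Mercer kernel, so that $\mathbf K=[\kappa(\boldsymbol x_i,\boldsymbol x_j)]$ is positive semidefinite. As in [1], the regularization parameter $\mu>0$ is fixed. We write $\dot{\boldsymbol y}$ for the noiseless labels, $\sigma^2$ for the noise variance, and $\|\cdot\|$ for the Euclidean or spectral norm.

For a symmetric $l\times l$ matrix $\mathbf G$, put $\mathbf R(\mathbf G)=(\mathbf I+\mathbf G/(\mu l))^{-1}$. The regularized empirical error is

$$\mathcal C_{\rm ree}(\mathbf G)=\mu\,\boldsymbol y^{\rm T}(\mathbf G+\mu l\mathbf I)^{-1}\boldsymbol y=\frac1l\,\boldsymbol y^{\rm T}\mathbf R(\mathbf G)\boldsymbol y. \tag{1}$$

In the same notation, the in-sample prediction error of [1] is

$$\mathcal C_{\rm ipe}(\mathbf G)=\underbrace{\frac1l\|\mathbf R(\mathbf G)\dot{\boldsymbol y}\|^2}_{{\rm bias}(\mathbf G)}+\underbrace{\frac{\sigma^2}{\mu^2l^3}\|\mathbf R(\mathbf G)\mathbf G\|_{\rm F}^2}_{{\rm variance}(\mathbf G)}. \tag{2}$$

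Diagonalizing $\mathbf G$ shows that

$$\mathbf G\succeq0\ \Rightarrow\ 0\prec\mathbf R(\mathbf G)\preceq\mathbf I,\qquad \|\mathbf G\|\le\frac{\mu l}2\ \Rightarrow\ 0\prec\mathbf R(\mathbf G)\preceq2\mathbf I. \tag{3}$$

## V. Approximate Consistency

*Definition 1 ([1], [4]):* An approximation $\widetilde{\mathbf K}$ has *strong approximate consistency* under a criterion $\mathcal C$ if $|\mathcal C(\mathbf K)-\mathcal C(\widetilde{\mathbf K})|\to0$. It has *$q$-order approximate consistency* if this difference is $o(l^q)$.

### A. Approximate Consistency of MCM Approximation

We keep the setting of [1]. The kernel is radial, $\kappa(\boldsymbol x,\boldsymbol x')=K(\|\boldsymbol x-\boldsymbol x'\|)$, with $K\in L^1(\mathbb R)$ even. The number of levels $p$ is fixed. Write $[m]=\{0,\dots,m-1\}$, and for $\boldsymbol m\in\mathbb N^p$ put

$$[\boldsymbol m]=[m_0]\times\dots\times[m_{p-1}],\qquad l=m_0\cdots m_{p-1},\qquad \nu(\boldsymbol i)=\|\boldsymbol i-\boldsymbol m/2\|.$$

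For each $\boldsymbol m$ we are given a sample indexed by $[\boldsymbol m]$, its kernel matrix $\mathbf K_{\boldsymbol m}$, and step sizes $h_{\boldsymbol m,s}>0$ for $s\in[p]$. Constants never depend on $\boldsymbol m$ or on the indices.

**Algorithm 1** (the MCM $\mathbf U_{\boldsymbol m}$ of [1], [2])

1. For $\boldsymbol j\in[\boldsymbol m]$, set $t_{\boldsymbol j}=K(\|(j_sh_{\boldsymbol m,s})_{s\in[p]}\|)$.
2. For $\boldsymbol i\in[\boldsymbol m]$, set $D_{\boldsymbol i}=\{\boldsymbol j\in[\boldsymbol m]: j_s\equiv\pm i_s \pmod{m_s}\text{ for each }s\}$.
3. Set $u_{\boldsymbol i}=\sum_{\boldsymbol j\in D_{\boldsymbol i}}t_{\boldsymbol j}$ and return $\mathbf U_{\boldsymbol m}=[u_{(\boldsymbol i-\boldsymbol j)\bmod\boldsymbol m}]$.

Negating $\boldsymbol i$ modulo $\boldsymbol m$ leaves $D_{\boldsymbol i}$ unchanged, so $\mathbf U_{\boldsymbol m}$ is symmetric. It need not be positive semidefinite.

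***Theorem 1:*** Suppose that H1 and H2 below hold, and that $|y_{\boldsymbol i}|\le c_3e^{-r_1\nu(\boldsymbol i)}$ for constants $c_3,r_1>0$. Then, for all large $l$, the matrix $\mathbf U_{\boldsymbol m}+\mu l\mathbf I$ is positive definite and

$$|\mathcal C_{\rm ree}(\mathbf K_{\boldsymbol m})-\mathcal C_{\rm ree}(\mathbf U_{\boldsymbol m})|\le\frac{2\|\boldsymbol y\|^2}{l}=O(1/l).$$

In particular, the difference tends to $0$ when all components of $\boldsymbol m$ tend to infinity.

- **H1:** $|K(x)-K(x')|\le c_0|x-x'|^\beta$ on $\mathbb R$, for constants $c_0,\beta>0$.
- **H2:** $h_{\boldsymbol m,s}\ge h$ for a constant $h>0$.

*Proof:* First, $K$ vanishes at infinity. Indeed, if $|K(x)|\ge\varepsilon>0$, then H1 gives $|K|\ge\varepsilon/2$ on $[x,\,x+(\varepsilon/(2c_0))^{1/\beta}]$. Since $K$ is integrable, this cannot happen for arbitrarily large $x$. By continuity, $b=\sup|K|$ is finite.

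Given $\varepsilon>0$, choose $T>0$ with $|K(x)|\le\varepsilon$ for $x>T$. By H2, we have $|t_{\boldsymbol j}|\le\varepsilon$ unless every $j_s\le T/h$. Hence $\sum_{\boldsymbol j}|t_{\boldsymbol j}|\le\varepsilon l+b(1+T/h)^p$. As $\varepsilon$ is arbitrary, this sum is $o(l)$.

Each $\boldsymbol j$ belongs to at most $2^p$ of the sets $D_{\boldsymbol i}$, and each row of $\mathbf U_{\boldsymbol m}$ is a permutation of $(u_{\boldsymbol i})$. The norm of a symmetric matrix is at most its largest absolute row sum, so

$$\|\mathbf U_{\boldsymbol m}\|\le\sum_{\boldsymbol i}|u_{\boldsymbol i}|\le2^p\sum_{\boldsymbol j}|t_{\boldsymbol j}|=o(l). \tag{4}$$

Thus $\|\mathbf U_{\boldsymbol m}\|\le\mu l/2$ for large $l$, which gives positive definiteness. By (1) and (3), both criteria then lie in $[0,\,2\|\boldsymbol y\|^2/l]$. Finally, the vectors $2\boldsymbol i-\boldsymbol m$ are distinct points of $\mathbb Z^p$, so

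$$\|\boldsymbol y\|^2\le c_3^2\sum_{\boldsymbol q\in\mathbb Z^p}e^{-r_1\|\boldsymbol q\|},$$

a finite constant independent of $\boldsymbol m$. ∎

This completes the proof of the main theorem. The rest of the article concerns the companion results. The other two assumptions of [1] are as follows, with positive constants $c_1,c_2,\lambda_1,\lambda_2$ and $\delta_m(j)=\min\{j,m-j\}$.

- **H3:** $|K(x)|\le c_1e^{-\lambda_1|x|}$ on $\mathbb R$.
- **H4:** For all $\boldsymbol i,\boldsymbol j\in[\boldsymbol m]$,
$$\Big|\|\boldsymbol x_{\boldsymbol i}-\boldsymbol x_{\boldsymbol j}\|-\|((i_s-j_s)h_{\boldsymbol m,s})_{s\in[p]}\|\Big|\le c_2\sum_{s\in[p]}\big(e^{-\lambda_2\delta_{m_s}(i_s)}+e^{-\lambda_2\delta_{m_s}(j_s)}\big).$$

We call a label vector *localized* if it satisfies the decay condition of Theorem 1, and we put $m_{\min}=\min_s m_s$.

***Theorem 2:*** Under H1 and H2, for all large $l$,

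$$|{\rm variance}(\mathbf K_{\boldsymbol m})-{\rm variance}(\mathbf U_{\boldsymbol m})|\le\frac{4^{p+1}b^2\sigma^2}{\mu^2l}.$$

Under H1–H4, if $\dot{\boldsymbol y}$ is localized, there are constants $A,r'>0$ such that, for all large $l$,

$$|{\rm bias}(\mathbf K_{\boldsymbol m})-{\rm bias}(\mathbf U_{\boldsymbol m})|\le A\,l^{-2}e^{-r'm_{\min}}.$$

The last bound also holds for $\mathcal C_{\rm ree}$ if $\boldsymbol y$ is localized.

The proof is in Part A of the Supplement Material. These bounds imply those of [1, Th. 2], which have orders $1/m_{\min}$ and $l^{3/2}e^{-r'm_{\min}}$. The restriction to large $l$ omits finitely many $\boldsymbol m$. Enlarging the constants covers each of them at which the criteria are defined.

***Theorem 3:*** Under H1 and H2, if $\dot{\boldsymbol y}$ is localized, then $|\mathcal C_{\rm ipe}(\mathbf K_{\boldsymbol m})-\mathcal C_{\rm ipe}(\mathbf U_{\boldsymbol m})|=O(1/l)$.

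*Proof:* By (2)–(4), both bias terms lie in $[0,\,4\|\dot{\boldsymbol y}\|^2/l]$ for large $l$, and $\|\dot{\boldsymbol y}\|$ is bounded as before. Add the variance bound of Theorem 2. ∎

*Remark 1 (bounded labels):* Localization excludes classification labels $\pm1$. Under H1, H2, and H4, consistency holds without it. These assumptions give $\|\boldsymbol x_{\boldsymbol i}-\boldsymbol x_{\boldsymbol j}\|\ge h\|\boldsymbol i-\boldsymbol j\|-2pc_2$. For every $\varepsilon>0$, each row of $\mathbf K_{\boldsymbol m}$ therefore has boundedly many entries of modulus above $\varepsilon$, and so $\|\mathbf K_{\boldsymbol m}\|=o(l)$. Together with (4), this shows that $\mathbf R(\mathbf K_{\boldsymbol m})$ and $\mathbf R(\mathbf U_{\boldsymbol m})$ are both $\mathbf I+o(1)$ in norm. Since $\|\boldsymbol y\|^2\le M^2l$, both values of $\mathcal C_{\rm ree}$ equal $\|\boldsymbol y\|^2/l+o(1)$.

The leading term here does not depend on the kernel. Consistency in the sense of Definition 1 therefore does not by itself imply that the two criteria select the same kernel, which is why the rate in Theorem 2 is of interest.

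*Remark 2 (the rate needs H4):* Take $p=\mu=1$, unit steps, and $K(x)=e^{-x^2}$, so that H1–H3 hold. Let all inputs coincide, and let $\dot{\boldsymbol y}$ be the coordinate vector at $\lfloor l/2\rfloor$. Then $\mathbf R(\mathbf K_{\boldsymbol m})=\mathbf I-\boldsymbol 1\boldsymbol 1^{\rm T}/(2l)$, so the accurate bias is $l^{-1}-\frac34l^{-2}$. Since $u_0=1$ and $\|\mathbf U_{\boldsymbol m}\|=O(1)$, the approximate bias is $l^{-1}-2l^{-2}+O(l^{-3})$. The difference is not exponentially small.

### B. Approximate Consistency of Nyström Approximation

Let $\mathbf C$ consist of $c$ columns of $\mathbf K$, let $\mathbf W$ be the corresponding $c\times c$ block, and let $\mathbf W_k$ be its best rank-$k$ approximation, where $k\le c<l$. The Nyström approximation is $\mathbf C\mathbf W_k^+\mathbf C^{\rm T}$. The modified Nyström approximation is $\mathbf P\mathbf K\mathbf P$, where $\mathbf P=\mathbf C\mathbf C^+$.

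For the latter, the algorithm of [7] first selects columns $\mathbf C_1$ and forms the residual $\mathbf B=(\mathbf I-\mathbf C_1\mathbf C_1^+)\mathbf K$. It then draws $c'\ge c/2$ further columns independently, with probabilities $\pi_j=\|\mathbf B\boldsymbol e_j\|^2/\|\mathbf B\|_{\rm F}^2$. We use the following parts of the assumptions in [1].

*Assumption 1:* The $(k+1)$th largest eigenvalue satisfies $\lambda_{k+1}(\mathbf K)=O(l/c^{1-\rho})$ for some $\rho\in(0,1/2)$.

*Assumption 2:* Both $k$ and $r=c/l$ are constant.

***Theorem 4:*** For every choice of columns, the Nyström approximation satisfies $|\mathcal C_{\rm ree}(\mathbf K)-\mathcal C_{\rm ree}(\widetilde{\mathbf K})|\le M^2$. In particular, it has $(1/2)$-order approximate consistency.

*Proof:* Both matrices are positive semidefinite, so (1) and (3) place both criteria in $[0,M^2]$. ∎

The bound in [1, Th. 4] grows like $l^\rho$ and holds with probability at least $0.6-\delta$. Theorem 4 holds surely and requires neither assumption.

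***Theorem 5:*** Under Assumptions 1 and 2, there is a constant $\tau$ such that the modified Nyström approximation satisfies

$$\mathbb E\,|\mathcal C_{\rm ree}(\mathbf K)-\mathcal C_{\rm ree}(\widetilde{\mathbf K})|\le\frac{\tau M^2\sqrt{l-k}}{\mu\,(rl)^{1-\rho}}\longrightarrow0.$$

The proof is in Part B of the Supplement Material. It is self-contained for bounded kernels, which include all Mercer kernels on compact domains. For unbounded kernels it cites the guarantee of [8] for the first stage.

## VI. Conclusion

Strong approximate consistency of the MCM approximation follows from the estimate $\|\mathbf U_{\boldsymbol m}\|=o(l)$ and the boundedness of $\|\boldsymbol y\|$. It requires neither exponential decay of the kernel nor any condition on the positions of the inputs. Those assumptions serve to obtain an exponential rate, and the condition on the inputs also allows labels that do not decay.

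## Supplement Material

Both proofs use the identity

$$\mathbf R(\mathbf G)-\mathbf R(\mathbf G')=\frac1{\mu l}\,\mathbf R(\mathbf G)(\mathbf G'-\mathbf G)\mathbf R(\mathbf G'). \tag{5}$$

### A. Proof of Theorem 2

We drop the subscript $\boldsymbol m$. By (3) and (4), we may take $l$ so large that $\|\mathbf R(\mathbf U)\|\le2$. The entries of $\mathbf K$ and $\mathbf U$ have modulus at most $2^pb$, so both Frobenius norms are at most $2^pbl$. By (2), both variance terms lie in $[0,\,4^{p+1}b^2\sigma^2/(\mu^2l)]$. This proves the first claim.

Now assume H1–H4, and let $A$ denote a constant that may change from line to line. Put

$$n=m_{\min},\qquad a=\min\{r_1,\lambda_1h/2\},\qquad r'=\min\{a,\beta\lambda_2\}/8.$$

Let $d$ be the Euclidean distance on the torus $\prod_s(\mathbb R/m_s\mathbb Z)$. Since $\nu(\boldsymbol i)=d(\boldsymbol i,\boldsymbol m/2)$, we have $\nu(\boldsymbol i)\le d(\boldsymbol i,\boldsymbol j)+\nu(\boldsymbol j)$. For fixed $\theta>0$, comparison with a sum over $\mathbb Z^p$ bounds $\sum_{\boldsymbol j}e^{-\theta d(\boldsymbol i,\boldsymbol j)}$ and $\sum_{\boldsymbol j}e^{-\theta\nu(\boldsymbol j)}$ by constants.

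*Step 1: Decay of the entries.* The entry $\mathbf U_{\boldsymbol i\boldsymbol j}$ is the sum of $t_{\boldsymbol q}$ over those $\boldsymbol q\in[\boldsymbol m]$ with $q_s\in\{|i_s-j_s|,\ m_s-|i_s-j_s|\}$ for all $s$. There are at most $2^p$ such $\boldsymbol q$, and each has $\|\boldsymbol q\|\ge d(\boldsymbol i,\boldsymbol j)$. By H2 and H4, also $\|\boldsymbol x_{\boldsymbol i}-\boldsymbol x_{\boldsymbol j}\|\ge h\,d(\boldsymbol i,\boldsymbol j)-2pc_2$. Hence H2 and H3 give

$$|\mathbf K_{\boldsymbol i\boldsymbol j}|+|\mathbf U_{\boldsymbol i\boldsymbol j}|\le Ae^{-2a\,d(\boldsymbol i,\boldsymbol j)}. \tag{6}$$

*Step 2: Decay of the solution.* Let $\boldsymbol v$ be localized, and put $\boldsymbol z=\mathbf R(\mathbf U)\boldsymbol v$ and $Z=\max_{\boldsymbol i}e^{a\nu(\boldsymbol i)}|z_{\boldsymbol i}|$. From $\boldsymbol z=\boldsymbol v-\mathbf U\boldsymbol z/(\mu l)$ and (6),

$$Z\le c_3+\frac Z{\mu l}\max_{\boldsymbol i}\sum_{\boldsymbol j}|\mathbf U_{\boldsymbol i\boldsymbol j}|\,e^{a\,d(\boldsymbol i,\boldsymbol j)}\le c_3+\frac{AZ}l.$$

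Thus $Z\le2c_3$ for large $l$. With $\mathbf E=\mathbf K-\mathbf U$, it follows that

$$|\mathbf E_{\boldsymbol i\boldsymbol j}z_{\boldsymbol j}|\le Ae^{-a(d(\boldsymbol i,\boldsymbol j)+\nu(\boldsymbol j))}. \tag{7}$$

*Step 3: A uniform bound.* We claim that, for all $\boldsymbol i,\boldsymbol j$,

$$|\mathbf E_{\boldsymbol i\boldsymbol j}z_{\boldsymbol j}|\le Ae^{-2r'n}. \tag{8}$$

If $d(\boldsymbol i,\boldsymbol j)+\nu(\boldsymbol j)>n/4$, this follows from (7). Otherwise $\nu(\boldsymbol i),\nu(\boldsymbol j)\le n/4$, so for every $s$,

$$\delta_{m_s}(i_s),\ \delta_{m_s}(j_s)\ge n/4,\qquad m_s-|i_s-j_s|\ge n/2.$$

Let $\boldsymbol q^*=(|i_s-j_s|)_{s\in[p]}$. By H1 and H4, $|\mathbf K_{\boldsymbol i\boldsymbol j}-t_{\boldsymbol q^*}|\le Ae^{-\beta\lambda_2n/4}$. Every other index $\boldsymbol q$ contributing to $\mathbf U_{\boldsymbol i\boldsymbol j}$ has a coordinate of at least $n/2$. By H2 and H3, therefore, $|\mathbf U_{\boldsymbol i\boldsymbol j}-t_{\boldsymbol q^*}|\le Ae^{-\lambda_1hn/2}$. Since $|z_{\boldsymbol j}|\le2c_3$, (8) follows.

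*Step 4: Summation.* Summing the geometric mean of (7) and (8), first over $\boldsymbol i$ and then over $\boldsymbol j$, gives $\|\mathbf E\boldsymbol z\|\le\sum_{\boldsymbol i,\boldsymbol j}|\mathbf E_{\boldsymbol i\boldsymbol j}z_{\boldsymbol j}|\le Ae^{-r'n}$. By (3) and (5),

$$\Delta(\boldsymbol v):=\|\mathbf R(\mathbf K)\boldsymbol v-\mathbf R(\mathbf U)\boldsymbol v\|\le A\,l^{-1}e^{-r'n}.$$

The two values of $\mathcal C_{\rm ree}$ differ by at most $\|\boldsymbol y\|\Delta(\boldsymbol y)/l$, and the two bias terms by at most $3\|\dot{\boldsymbol y}\|\Delta(\dot{\boldsymbol y})/l$. Localized vectors have bounded norm, so both remaining claims follow. ∎

### B. Proof of Theorem 5

Put $\mathbf Q=\mathbf I-\mathbf P$. Then $\mathbf Q\mathbf K=\mathbf Q\mathbf B$, and $\mathbf Q\mathbf B\boldsymbol e_j=0$ for every sampled index $j$. Fix a unit vector $\boldsymbol v$ and condition on $\mathbf C_1$. If $\mathbf B=0$, then $\mathbf Q\mathbf K=0$. Otherwise, let $j_1,\dots,j_{c'}$ be the sampled indices and put

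$$\boldsymbol w=\frac1{c'}\sum_{t=1}^{c'}\frac{v_{j_t}}{\pi_{j_t}}\,\mathbf B\boldsymbol e_{j_t}.$$

This is an average of independent vectors, each with mean $\mathbf B\boldsymbol v$ and mean squared norm at most $\|\mathbf B\|_{\rm F}^2$. Since $\mathbf Q\boldsymbol w=0$, we have $\|\mathbf Q\mathbf K\boldsymbol v\|\le\|\mathbf B\boldsymbol v-\boldsymbol w\|$. Hence $\mathbb E\|\mathbf Q\mathbf K\boldsymbol v\|^2\le\mathbb E\|\mathbf B\|_{\rm F}^2/c'$.

Apply this to the top $k$ vectors of an orthonormal eigenbasis of $\mathbf K$. The others satisfy $\|\mathbf Q\mathbf K\boldsymbol v\|\le\lambda_{k+1}(\mathbf K)$, so

$$\mathbb E\|\mathbf Q\mathbf K\|_{\rm F}^2\le\frac{2k}c\,\mathbb E\|\mathbf B\|_{\rm F}^2+(l-k)\lambda_{k+1}(\mathbf K)^2. \tag{9}$$

Let $L=(l-k)\,l^2/c^{2-2\rho}$, which has order $l^{1+2\rho}$ by Assumption 2. The second term of (9) is $O(L)$ by Assumption 1. If $\kappa$ is bounded, then $\|\mathbf B\|_{\rm F}\le\|\mathbf K\|_{\rm F}=O(l)$, and the first term is $O(l)=O(L)$. For unbounded $\kappa$, we use the guarantee of the first stage [7], [8]: with accuracy parameter $\epsilon\le1$,

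$$\mathbb E\|\mathbf B\|_{\rm F}^2\le(1+\epsilon)\sum_{i>k}\lambda_i(\mathbf K)^2.$$

The first term is then again $O(L)$.

Finally, $\mathbf K-\mathbf P\mathbf K\mathbf P=\mathbf Q\mathbf K+\mathbf P\mathbf K\mathbf Q$ has norm at most $2\|\mathbf Q\mathbf K\|_{\rm F}$. By (1), (3), (5), and Jensen's inequality,

$$\mathbb E\,|\mathcal C_{\rm ree}(\mathbf K)-\mathcal C_{\rm ree}(\mathbf P\mathbf K\mathbf P)|\le\frac{2M^2}{\mu l}\big(\mathbb E\|\mathbf Q\mathbf K\|_{\rm F}^2\big)^{1/2}\le\frac{\tau M^2\sqrt{l-k}}{\mu\,c^{1-\rho}}.$$

Since $c=rl$ and $\rho<1/2$, the right-hand side tends to $0$. ∎
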